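# NORMAL APPROXIMATION OF KERNEL CONDITIONAL CDF AND QUANTILE ESTIMATORS WITH ARBITRARILY MANY CATEGORICAL COVARIATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine when the conditional CDF and quantile estimators of Li & Racine (2008) are asymptotically normal under every covariate distribution, allowing the number of categorical covariates to grow with the sample size $n$. The data are i.i.d., the continuous covariates are bounded and fixed in number, the conditional law of the response is regular, and the exact smoothing bias is subtracted. The error of the normal approximation, averaged over the evaluation point, is $O(\sqrt{M_2/n})$, where $M_2$ is an explicit effective number of cells. The condition $n/M_2\to\infty$ is necessary as well as sufficient, and away from the median the rate is exact in the worst case. At a random evaluation point, normality survives any data-driven choice of bandwidths from a finite grid, provided the kernel windows have small enough probability.

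## 1. INTRODUCTION

The usual reason for smoothing a categorical covariate is a shortage of data. Twenty binary covariates define about a million cells, so an estimator computed cell by cell often has nothing to work with. Kernels of the type introduced by Aitchison & Aitken (1976) borrow observations from nearby cells instead.

Li & Racine (2008) used such kernels to estimate a conditional cumulative distribution function (CDF) and its quantiles, and proved that both estimators are asymptotically normal. Later contributions include Li, Lin & Racine (2013), who developed cross-validation for the conditional CDF, Chen, Li, Li & Li (2019), who screened and removed irrelevant covariates, and Li, Li & Li (2021), who treated local linear quantile estimators. These limit theories concern a fixed number of relevant covariates with a smooth positive density. Every relevant cell then fills up as $n$ grows, and the shortage that motivated smoothing disappears.

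Two other papers come closer to our problem. Schafgans & Zinde-Walsh (2026) proved pointwise normality of kernel mean regression without a design density, for a fixed distribution on a fixed product of metric spaces. Biroli & Mézard (2024) showed that normality of kernel density estimators fails below a critical bandwidth when the dimension is proportional to $\log n$, for densities with a large deviation structure. To our knowledge, no earlier result says how many categorical covariates the mixed data estimators can carry when the covariate distribution, which we call the design, is unrestricted.

We answer this question for i.i.d. data with a fixed number of bounded continuous covariates, under regularity conditions on the kernel and on the conditional law of the response. Our results have four parts: (i) a Berry–Esseen bound, averaged over the evaluation point, that holds for every design and any number of categorical covariates; (ii) a proof that the resulting condition for normality is necessary, and that the bound has the exact worst-case order except possibly at the median; (iii) a version for arbitrary bandwidth selectors on a finite grid, when the kernel windows have small probability; and (iv) a bound on the bias for every design, under a Lipschitz condition.

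We use several existing ideas. The effective number of cells is built from the *magnitude* of the kernel matrix (Leinster (2013)). Lemma A.1 is a special case of the maximum diversity results of Leinster & Meckes (2016), for which we give a short direct proof. The treatment of the continuous covariates follows the covering argument in Györfi, Kohler, Krzyżak & Walk (2002, Chapter 5). Deriving a Berry–Esseen bound for a quantile by inversion goes back at least to Reiss (1974), and averaging inferential accuracy over evaluation points to Wahba (1983).

Section 2 treats the conditional CDF and bandwidth selection. Section 3 contains the quantile theorem, its converse and the bias bound. Section 4 works out two examples, and Section 5 concludes.

## 2. Estimating a Conditional Cumulative Distribution Function with Many Discrete Covariates

2.1. **The Estimator and the Effective Number of Cells.** Let $X=(X^c,X^d)$ have distribution $\mu$, where $X^c\in R^q$ and $X^d\in D=\prod_{s=1}^r\{1,\dots,J_s\}$, $J_s\ge2$. Put $d_s(x,x')=I(x_s^d\ne x_s'^d)$ for an unordered variable and $d_s(x,x')=|x_s^d-x_s'^d|$ for an ordered one. For $\lambda\in[0,1]^r$ and $h_1,\dots,h_q\in(0,\infty]$, define (with $0^0=1$)

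$$L_\lambda(x^d,x'^d)=\prod_{s=1}^r\lambda_s^{d_s(x,x')},\qquad K(x,x')=L_\lambda(x^d,x'^d)\prod_{s=1}^q k\Big(\frac{x_s^c-x_s'^c}{h_s}\Big).$$

Here $k$ is a kernel density rescaled to have supremum one, so $0\le K\le1$. Let $G$ be the CDF of a symmetric density on $[-1,1]$. Write $G_y(Y)=G((y-Y)/h_0)$ if $h_0>0$, and $G_y(Y)=I(Y\le y)$ if $h_0=0$. With $K_i=K(x,X_i)$, both estimators of $F(y|x)$ in Li & Racine (2008) have the form

$$\hat F(y|x)=\frac{\sum_{i=1}^nK_iG_y(Y_i)}{\sum_{i=1}^nK_i}.\tag{1}$$

All estimators are set to zero when $\sum_iK_i=0$.

Write $K=K(x,X)$ and $m_j(x)=E[K^j]$. The center and variance of (1) are

$$H(y|x)=\frac{E[KG_y(Y)]}{m_1(x)},\qquad \sigma^2(y|x)=\frac{v(y|x)}{n\,m_1(x)^2},\qquad v(y|x)=E\big[K^2\{G_y(Y)-H(y|x)\}^2\big].$$

Thus $H-F$ is the smoothing bias before any Taylor expansion is made.

For $t\in[0,1]$, define the effective number of levels of the $s$th discrete variable by

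$$e_s(t)=\frac{J_s}{1+(J_s-1)t}\ \text{ (unordered)},\qquad e_s(t)=1+(J_s-1)\frac{1-t}{1+t}\ \text{ (ordered)}.$$

It decreases from $J_s$ at $t=0$ to $1$ at $t=1$. The effective numbers of cells are

$$M_j=\prod_{s=1}^q\Big(1+\frac1{h_s}\Big)\prod_{s=1}^re_s(\lambda_s^j),\qquad j=1,2.\tag{2}$$

They satisfy $1\le M_1\le M_2$ and do not involve $\mu$.

2.2. **The Normal Approximation.** We use the following conditions.

**Condition (C1):** The pairs $(Y_i,X_i)$, $i\le n$, are independent copies of $(Y,X)$.

**Condition (C2):** $X^c\in[0,1]^q$. The function $k$ is even, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$, and $k(1/2)>0$.

**Condition (C3):** For some $\delta>0$ and all $x$, $F(y-h_0|x)\ge\delta$ and $F(y+h_0|x)\le1-\delta$.

The law of $(Y,X)$, the numbers $r$ and $J_s$, and the bandwidths may all depend on $n$. The covariates may be arbitrarily dependent, cells may have probability zero, and $X^c$ need not have a density.

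Throughout, $C_0$ denotes an absolute constant, and $C,c$ denote positive constants depending only on $q$, $k$, $\delta$ and the quantities $\alpha,B$ of Section 3. Their values may change from line to line. Let $\Phi$ and $\phi$ be the standard normal CDF and density, and put

$$T_F(x)=\frac{\hat F(y|x)-H(y|x)}{\sigma(y|x)},\qquad \Delta_F(x)=\sup_z|P\{T_F(x)\le z\}-\Phi(z)|.$$

**THEOREM 2.1.** *(i) Under (C1), $\Delta_F(x)\le C_0\{nv(y|x)\}^{-1/2}$ at every $x$ with $m_1(x)>0$ and $v(y|x)>0$.*

*(ii) Under (C1) to (C3), for every design $\mu$,*

$$\int\Delta_F\,d\mu\le C\sqrt{M_2/n},\qquad \int\sigma^2(y|x)\,\mu(dx)\le CM_1/n.$$

All proofs appear in Appendix A. The variance is controlled by $M_1$, whereas normality is controlled by $M_2$, which can be larger by a factor exponential in $r$.

2.3. **Selection of Smoothing Parameters.** Limit theorems with data-driven bandwidths usually require the selector to track a deterministic sequence, as in Hall, Racine & Li (2004). At a fixed $x$ some restriction is unavoidable; see Armstrong & Kolesár (2018). Across evaluation points, however, the selector can be arbitrary.

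Let $\Theta$ be a finite nonrandom set of vectors $\theta=(h_0,h_1,\dots,h_q,\lambda)$ with $h_s\le\bar h_s\le\infty$ for $1\le s\le q$. Let $\rho$ be the supremum of $P(X^c\in Q)$ over boxes $Q$ with sides $\bar h_1,\dots,\bar h_q$.

**THEOREM 2.2.** *Let $n\ge2$, and let (C1) to (C3) hold for each $\theta\in\Theta$ with the same constants. With probability at least $1-1/n$, simultaneously for all $\theta\in\Theta$,*

$$\sup_z\big|\mu\{x:T_{F,\theta}(x)\le z\}-\Phi(z)\big|\le C\Big\{\sqrt{M_2(\theta)/n}+\sqrt{\rho\log(n|\Theta|)}\Big\}.\tag{3}$$

Now let $\hat\theta\in\Theta$ be any function of the sample, and let $X_0\sim\mu$ be a new draw. By (3), $T_{F,\hat\theta}(X_0)\to N(0,1)$ in distribution whenever $M_2(\hat\theta)/n\to0$ in probability and $\rho\log(n|\Theta|)\to0$. The first requirement concerns an observable quantity. If $X^c$ has a uniformly bounded density and each parameter has polynomially many candidate values, the second follows from $(r+1)\bar h_1\cdots\bar h_q\log n\to0$.

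## 3. Estimating Conditional Quantile Functions with Many Discrete Covariates

Fix $\alpha\in(0,1)$. Let $q_\alpha(x)=\inf\{y:F(y|x)\ge\alpha\}$, and define $\hat q_\alpha(x)$ and $\bar q_\alpha(x)$ in the same way from $\hat F$ and $H$. The smoothing bias is $B_{n,\alpha}(x)=\bar q_\alpha(x)-q_\alpha(x)$. Let $\bar f(x)$ be the derivative of $H(\cdot|x)$ at $\bar q_\alpha(x)$, and put

$$T_q(x)=\frac{\hat q_\alpha(x)-q_\alpha(x)-B_{n,\alpha}(x)}{\sigma(\bar q_\alpha(x)|x)/\bar f(x)},\qquad\Delta_q(x)=\sup_z|P\{T_q(x)\le z\}-\Phi(z)|.$$

**Condition (C4):** There are $\delta\in(0,1)$, $B\ge1$ and an interval $[y_1,y_2]$ on which every $F(\cdot|x)$ has a $B$-Lipschitz derivative with values in $[\delta,B]$. Moreover, $q_\alpha(x)\in[y_1+3\delta,y_2-3\delta]$ for all $x$, and $h_0\le\min\{\delta,1/(4B)\}$.

No smoothness in $x$ is assumed.

**THEOREM 3.1.** *(i) Assume (C1), and fix $x$ at which $m_1$, $\bar f$ and $v(\bar q_\alpha|x)$ are positive. Suppose that for some $\Lambda\ge1$,*

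$$|H(\bar q_\alpha+t|x)-\alpha-\bar ft|\le\Lambda\bar f^2t^2\quad\text{for }|t|\le1/(\Lambda\bar f).\tag{4}$$

*Then $\Delta_q(x)\le C_0\Lambda\{nv(\bar q_\alpha|x)\}^{-1/2}$.*

*(ii) Under (C1), (C2) and (C4), for every design $\mu$,*

$$\int\Delta_q\,d\mu\le C\sqrt{M_2/n},\qquad\int\frac{\sigma^2(\bar q_\alpha(x)|x)}{\bar f(x)^2}\,\mu(dx)\le CM_1/n.$$

*(iii) Theorem 2.2 holds for $T_q$, with (C4) in place of (C3).*

**Remark 3.1.** Part (i) contains Theorem 3.1 of Li & Racine (2008) for deterministic bandwidths. Under their assumptions $\Lambda$ stays bounded, $\bar f$ tends to the conditional density $f(q_\alpha|x)$, and

$$nv\asymp nh_1\cdots h_q,\qquad\sigma^2\sim\frac{\kappa^q\alpha(1-\alpha)}{nh_1\cdots h_q\,p(x)},$$

where $p$ is the design density and $\kappa=\int k^2/(\int k)^2$. Also $B_{n,\alpha}=-\{1+o(1)\}\{H(q_\alpha|x)-\alpha\}/f(q_\alpha|x)$. Expanding $H$ gives their bias terms, with a negligible remainder under the bandwidth restriction of their Theorem 2.2(iii). The minus sign is missing from the December 2005 version of that paper, whose numbering we follow.

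3.1. **Necessity and Sharpness.** The upper bounds are attained even when there is no bias. Take $h_0=0$ and $y=\alpha$, let $U$ be uniform on $(0,1)$ and independent of $X$, and consider the two responses

$$Y=U\qquad\text{and}\qquad Y=U+(U-\alpha)^2/4.\tag{5}$$

Both satisfy (C3) and (C4) with $[y_1,y_2]=[\alpha/2,(1+\alpha)/2]$, $\delta=\min(\alpha,1-\alpha)/6$ and $B=4$. Let $\mathcal E_F$ and $\mathcal E_q$ be the suprema of $\int\Delta_Fd\mu$ and $\int\Delta_qd\mu$ over these two responses and over all designs on $[0,1]^q\times D$ whose density is piecewise constant in $x^c$.

**THEOREM 3.2.** *Assume (C1) and (C2), and let $\mathcal E$ be $\mathcal E_F$ or $\mathcal E_q$.*

*(i) If $\alpha\ne1/2$, there is $n_0=n_0(q,k,\alpha)$ such that for all $n\ge n_0$, all $r$, all $J_s$ and all bandwidths,*

$$c\min\{1,\sqrt{M_2/n}\}\le\mathcal E\le C\min\{1,\sqrt{M_2/n}\}.$$

*(ii) For every $\alpha\in(0,1)$, and along any sequence of $r$, $J_s$ and bandwidths, $\mathcal E\to0$ if and only if $n/M_2\to\infty$.*

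Hence $n/M_2\to\infty$ is exactly the condition under which the averaged normal approximation is valid for every design. Particular designs may of course need less.

3.2. **The Bias.** Taylor expansions are unavailable in this generality, but the bias can still be bounded.

**Condition (C5):** For some $A_s,a_s\ge0$ and all $y,x,x'$,

$$|F(y|x)-F(y|x')|\le\sum_{s=1}^qA_s|x_s^c-x_s'^c|+\sum_{s=1}^ra_sd_s(x,x').$$

**THEOREM 3.3.** *Assume (C2), (C4) and (C5), and suppose $\lambda_s\le\exp(-a_s/\beta)$ for all $s$ and some $\beta>0$. Then, for every design $\mu$,*

$$\int|B_{n,\alpha}|\,d\mu\le\delta^{-1}\Big\{\frac{Bh_0^2}{2}+\sum_{s=1}^qA_s\min(h_s,1)+\beta\log(CM_1)\Big\}.$$

## 4. Two Analytical Illustrations

In both examples the discrete covariates are binary, so $e_s(t)=2/(1+t)$. We assume (C1), (C2) and (C4).

4.1. **A Common Smoothing Parameter.** Let $\lambda_s=\lambda<1$ and $h_s\le1$. The necessary and sufficient condition becomes

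$$nh_1\cdots h_q\Big(\frac{1+\lambda^2}{2}\Big)^r\to\infty.$$

For fixed $r$ this is the familiar requirement $nh_1\cdots h_q\to\infty$. For fixed $\lambda$ and growing $r$, the number of cells $2^r$ may be any power of $nh_1\cdots h_q$ with exponent below $\log2/\log\{2/(1+\lambda^2)\}$, and no higher power. The critical exponent is $1$ for the frequency estimator ($\lambda=0$), about $1.47$ for $\lambda=0.5$, and about $6.94$ for $\lambda=0.9$.

4.2. **Covariates of Declining Influence.** Let (C5) hold with fixed $A_s$ and $a_s=2^{-\gamma s}$, $\gamma>0$, and place no restriction on $r$. For $\beta<1/2$, take $h_0=0$, $h_s=\beta$ and $\lambda_s=\exp(-a_s/\beta)$. Since $\log e_s(\lambda_s^2)\le\min(\log2,a_s/\beta)$, we have $M_1\le M_2=O(\beta^{-q_*})$, where $q_*=q+1/\gamma$.

With $\beta=n^{-1/(2+q_*)}$, Theorems 3.1 and 3.3 give $\int\Delta_qd\mu=O(\beta)$ and $\hat q_\alpha(X_0)-q_\alpha(X_0)=O_p(\beta\log n)$, uniformly over $r$ and $\mu$.

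If $q_*<2$, we may instead take $\beta=n^{-1/2}(\log n)^{-2}$. Then $M_2/n\to0$ and $\int|B_{n,\alpha}|d\mu=o(n^{-1/2})$. Moreover $\sigma^2\ge c/n$, by (A.2) below and $m_2\ge m_1^2$. The bias may therefore be dropped: the standardized estimator at $X_0$ is asymptotically normal about the true quantile, for every design and any number of categorical covariates.

## 5. Conclusions

Under our conditions, one computable number, $M_2$, decides whether the mixed data CDF and quantile estimators are asymptotically normal, on average over the evaluation point, under every design. It also gives the worst-case order of the approximation error away from the median. At the median we have proved that the condition is necessary, but not that the rate is exact. That question, selection over a continuum of bandwidths, and the extension to local linear estimators remain open.

## Appendix A: Proofs of the Theorems

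Lemmas A.1 to A.3 give the upper bounds, and Lemmas A.4 to A.6 give the lower bounds.

**Lemma A.1.** *For $t\in[0,1]^r$, regard $L=L_t$ as a matrix indexed by $D$, and put $e(t)=\prod_se_s(t_s)$. There is a vector $w\ge0$ with $Lw=\mathbf 1$ and $\sum_aw_a=e(t)$. For every vector $p\ge0$,*

$$\sum_{a:\,p_a>0}\frac{p_a}{(Lp)_a}\le e(t).$$

*Proof.* The matrix $L$ is a tensor product with one factor per variable. An unordered factor is $(1-t_s)I+t_s\mathbf 1\mathbf 1'$, and it maps the constant vector with entries $1/\{1+(J_s-1)t_s\}$ to $\mathbf 1$. An ordered factor is the AR(1) correlation matrix $(t_s^{|i-j|})$. Summing geometric series shows that it maps $(1,1-t_s,\dots,1-t_s,1)'/(1+t_s)$ to $\mathbf 1$. In both cases the factor is positive semidefinite and the entries of the vector sum to $e_s(t_s)$. Let $w$ be the tensor product of these vectors.

Put $b_a=1/(Lp)_a$ if $p_a>0$, and $b_a=0$ otherwise. Let $u_a=p_ab_a$ and $S=\sum_au_a$. By the symmetry of $L$,

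$$u'Lu\le\sum_{a,a'}L_{aa'}p_ap_{a'}\frac{b_a^2+b_{a'}^2}{2}=\sum_ap_ab_a^2(Lp)_a=S.$$

The Cauchy–Schwarz inequality now gives $S^2=(u'Lw)^2\le(u'Lu)(w'Lw)\le S\,e(t)$. □

Split the $s$th side of $[0,1]^q$ into $n_s=\max(1,\lceil2/h_s\rceil)$ equal intervals, and let $\mathcal Q$ be the resulting partition into boxes. The $s$th side of a box has length at most $h_s/2$, and

$$\tfrac23(1+1/h_s)\le n_s\le2(1+1/h_s).\tag{A.1}$$

**Lemma A.2.** *Under (C2), $\int m_j^{-1}d\mu\le CM_j$ for $j=1,2$ and every $\mu$.*

*Proof.* For $Q\in\mathcal Q$ put $p_a=\mu(Q\times\{a\})$, and let $t_s=\lambda_s^j$. If $x^c\in Q$, then $m_j(x)\ge k(1/2)^{jq}(L_tp)_{x^d}$. By Lemma A.1, the integral over $Q\times D$ is at most $k(1/2)^{-jq}e(t)$. Sum over $Q$ and use (A.1). □

**Lemma A.3.** *Let $v>0$, $N=nv$ and $|z|\le\sqrt N/8$. Let $\xi_1,\dots,\xi_n$ be i.i.d. with $|\xi_i|\le2$, mean $z\sqrt{v/n}$, and standard deviation $s$ satisfying $|s/\sqrt v-1|\le3|z|/\sqrt N$. Then*

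$$\Big|P\Big(\sum_i\xi_i\ge0\Big)-\Phi(z)\Big|\le C_0/\sqrt N.$$

*Proof.* We have $5/8\le s/\sqrt v\le11/8$ and $E|\xi_1-E\xi_1|^3\le4s^2$. By the Berry–Esseen theorem (Feller (1971, XVI.5)), the probability is within $3E|\xi_1-E\xi_1|^3/(s^3\sqrt n)\le C_0/\sqrt N$ of $\Phi(z\sqrt v/s)$. By the mean value theorem, $|\Phi(z\sqrt v/s)-\Phi(z)|\le5z^2\phi(8z/11)/\sqrt N\le C_0/\sqrt N$. □

In the next two proofs $N=nv$, and we use two elementary facts. First, $v\le m_2\le m_1\le1$, so

$$N\le n,\qquad\sigma^2\le\frac1{nm_1}\le\frac1N,\qquad P\Big(\sum_iK_i=0\Big)\le\exp(-nm_1)\le N^{-1/2}.$$

Second, a CDF that is within $\epsilon$ of $\Phi$ on $[-a,a]$ is within $\epsilon+1/a$ of $\Phi$ everywhere, by monotonicity.

*Proof of Theorem 2.1.* Let $|z|\le\sqrt N/8$ and $\xi_i=K_i\{H+z\sigma-G_y(Y_i)\}$. When $\sum_iK_i>0$, the events $\{T_F\le z\}$ and $\{\sum_i\xi_i\ge0\}$ coincide. We have $|\xi_i|\le2$ and $E\xi_i=z\sigma m_1=z\sqrt{v/n}$. The triangle inequality for standard deviations gives

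$$|s-\sqrt v|\le|z|\sigma\sqrt{m_2}\le|z|\sqrt{v/(nm_1)}\le|z|\sqrt{v/N}.$$

Lemma A.3 and the two facts above prove (i).

Under (C3), $G_y(Y)$ takes each of the values $0$ and $1$ with conditional probability at least $\delta$ given $X$. Hence $v\ge\delta m_2/2$, and by Jensen's inequality and Lemma A.2,

$$\int\Delta_Fd\mu\le C\Big(n^{-1}\int m_2^{-1}d\mu\Big)^{1/2}\le C\sqrt{M_2/n}.$$

The variance bound follows from $\sigma^2\le1/(nm_1)$ and Lemma A.2. □

*Proof of Theorem 3.1(i) and (ii).* Write $\bar q=\bar q_\alpha(x)$. By (4), $H(\bar q|x)=\alpha$. For $|z|\le\sqrt N/(16\Lambda)$ put $u=\bar q+z\sigma/\bar f$ and $z'=\{H(u|x)-\alpha\}/\sigma$. Then (4) gives $|z'-z|\le\Lambda\sigma z^2\le|z|/16$. Therefore $|z'|\le\sqrt N/8$ and

$$|\Phi(z')-\Phi(z)|\le\Lambda\sigma z^2\phi(z/2)\le C_0\Lambda/\sqrt N.$$

Let $\xi_i=K_i\{G_u(Y_i)-\alpha\}$. Since $\hat F$ is nondecreasing and right continuous, $\{T_q\le z\}=\{\sum_i\xi_i\ge0\}$ when $\sum_iK_i>0$. Here $E\xi_i=z'\sqrt{v/n}$. Because $G_u-G_{\bar q}$ has constant sign,

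$$|E\xi_i^2-v|\le2E\big[K|G_u(Y)-G_{\bar q}(Y)|\big]=2m_1|z'|\sigma=2|z'|v/\sqrt N.$$

Also $(E\xi_i)^2\le z'^2v/N\le|z'|v/\sqrt N$. Thus $|s/\sqrt v-1|\le|s^2/v-1|\le3|z'|/\sqrt N$. Lemma A.3, applied at $z'$, and the two facts above prove (i).

For (ii), note that $E[G_u(Y)|X]=\int F(u-h_0t|X)\,dG(t)$. By (C4), $H(\cdot|x)$ therefore has a $B$-Lipschitz derivative with values in $[\delta,B]$ on $[y_1+\delta,y_2-\delta]$, and $H(y_1+2\delta|x)\le\alpha\le H(y_2-2\delta|x)$. It follows that $\bar q\in[y_1+2\delta,y_2-2\delta]$ and that (4) holds with $\Lambda=B/\delta^2$.

Next, $P(|Y-\bar q|\le h_0\mid X)\le2Bh_0\le1/2$, and $G_{\bar q}(Y)\in\{0,1\}$ outside this event. Hence

$$v(\bar q|x)\ge\tfrac12\min(\alpha,1-\alpha)^2\,m_2(x).\tag{A.2}$$

Both bounds now follow from Lemma A.2, as in the previous proof. □

*Proof of Theorems 2.2 and 3.1(iii).* Let $T$ be $T_F$ or $T_q$. Fix $\theta$ and $z$, and put $W=\mu\{x:T(x)\le z\}$. Suppose first that the sample size is an independent Poisson variable $n'$ with mean $n$, while $n$ is kept in the definition of $\sigma$.

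Given $n'=m\ge n/2$, the variable $\sqrt{m/n}\,T$ is the standardized statistic for sample size $m$, and $|\Phi(z\sqrt{m/n})-\Phi(z)|\le C_0|m-n|/n$. Since $E|n'-n|\le\sqrt n$ and $P(n'<n/2)\le4/n$, part (ii) of Theorem 2.1 or 3.1 yields

$$|EW-\Phi(z)|\le C\sqrt{M_2(\theta)/n}.$$

Tile $R^q$ by half-open boxes $Q_j$ with sides $\bar h_s$, leaving an axis undivided if $\bar h_s=\infty$. Let $Q_j^+$ be the union of $Q_j$ and the boxes adjacent to it. The parts of the Poisson sample in different boxes are independent. Changing the part in $Q_j$ affects $T(x)$ only if $x^c\in Q_j^+$, so it changes $W$ by at most $\pi_j=P(X^c\in Q_j^+)$. We have $\pi_j\le3^q\rho$ and $\sum_j\pi_j\le3^q$. McDiarmid's (1989) inequality gives

$$P(|W-EW|>\epsilon)\le2\exp\Big(-2\epsilon^2\Big/\sum_j\pi_j^2\Big)\le2\exp\{-2\epsilon^2/(9^q\rho)\}.$$

Conditioning on $n'=n$, an event of probability at least $1/(3\sqrt n)$, returns us to the original sample. Take a union bound over $\theta\in\Theta$ and $z=\Phi^{-1}(i/n)$, $1\le i<n$. The total failure probability is at most $1/n$ when $\epsilon^2=\frac129^q\rho\log(6n^{5/2}|\Theta|)$. Monotonicity extends the bound to all $z$ at a cost of $1/n$. □

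We next construct the least favorable design. It is chosen so that the observations in the same box and cell as $x$ supply a fixed share of the variance.

**Lemma A.4.** *Under (C2), for each integer $1\le\ell\le M_2$ there are a design $\mu$ with piecewise constant density and a set $\mathcal G$ with $\mu(\mathcal G)\ge1/2$ such that, for $x\in\mathcal G$,*

$$P\{K(x,X)\ge k(1/2)^q\}\ge1/\ell,\qquad m_2(x)\le C/\ell.$$

*Proof.* Write $Q\sim Q'$ if the boxes $Q,Q'\in\mathcal Q$ contain points that differ by at most $h_s$ in every coordinate. When $n_s>1$ we have $1/n_s\ge h_s/4$, so each $Q$ has at most $11^q$ such neighbors.

Take $w$ from Lemma A.1 with $t_s=\lambda_s^2$. Draw $Q_1,\dots,Q_\ell$ uniformly from $\mathcal Q$ and $Z_1,\dots,Z_\ell$ from the distribution $w/e(t)$, all independently. Let $\mu$ be the average of the uniform distributions on the sets $Q_i\times\{Z_i\}$. The first inequality holds on the union of these sets. Also

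$$\int m_2\,d\mu\le\ell^{-2}\sum_{i,j}I(Q_i\sim Q_j)L_t(Z_i,Z_j).$$

For $i\ne j$ we have $EL_t(Z_i,Z_j)=1/e(t)$. By (A.1), the right side therefore has expectation at most $1/\ell+11^q/\{|\mathcal Q|e(t)\}\le C/\ell$. Choose a realization for which it is at most $C/\ell$, and apply Markov's inequality to $m_2$. □

Fix this design and $x\in\mathcal G$, and take $Y=U$. From now on write $N=n/\ell$ and $\tau^2=\alpha(1-\alpha)$. Then

$$nm_1\ge nm_2,\qquad nm_2\asymp nm_3\asymp N,\qquad\sigma=\frac{\tau\sqrt{nm_2}}{nm_1}\le\frac C{\sqrt N}.\tag{A.3}$$

Let $\Omega$ be the event that $|\sum_iK_i^j-nm_j|\le nm_j/2$ for $j=1,2,3$. By Chebyshev's inequality, $P(\Omega^c)\le C/N$. Put $\omega_i=K_i/\sum_jK_j$ and $b_i=\omega_i/\sigma$. On $\Omega$ we have $b_i\asymp K_i/\sqrt N$, so

$$\max_ib_i\le\frac C{\sqrt N},\qquad\sum_ib_i^2\asymp1,\qquad\sum_ib_i^3\asymp\frac1{\sqrt N},\qquad\sum_ib_i^4\le\frac CN.\tag{A.4}$$

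Fix a smooth probability density $\psi$ supported in $[1/2,1]$, and let $g(t)=\int\psi(s)\sin(st)\,ds$. The function $g$ is odd, and it and its derivatives decrease rapidly. Integration by parts gives, for any random variable $T$,

$$|Eg(T)|\le C\sup_z|P(T\le z)-\Phi(z)|.\tag{A.5}$$

Below, $N_0$ is a sufficiently large constant depending on $q,k,\alpha$.

**Lemma A.5.** *If $\alpha\ne1/2$ and $N\ge N_0$, then $|Eg(T_F)|\ge c/\sqrt N$.*

*Proof.* Condition on covariates in $\Omega$, so that $T_F=\sum_ib_i\{I(U_i\le\alpha)-\alpha\}$. Near zero, the logarithm of the characteristic function of $I(U\le\alpha)-\alpha$ is

$$-\tau^2t^2/2-\mathrm i\,\tau^2(1-2\alpha)t^3/6+O(t^4).$$

By (A.4), for $s\in[1/2,1]$ the conditional mean of $\sin(sT_F)$ is

$$-\exp\Big\{-\frac{\tau^2s^2}2\sum_ib_i^2+O(N^{-1})\Big\}\sin\Big\{\frac{\tau^2(1-2\alpha)s^3}6\sum_ib_i^3+O(N^{-1})\Big\}.$$

For $N\ge N_0$, this has the sign of $2\alpha-1$ and absolute value at least $c/\sqrt N$. Integrate against $\psi$ and over $\Omega$. The event $\Omega^c$ contributes $O(1/N)$. □

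A Bahadur representation is too crude to transfer this bound to the quantile, so we use optional stopping.

**Lemma A.6.** *If $N\ge N_0$, then*

$$|Eg(-T_q)-Eg(T_F)|\le C\{\sigma+(\sigma/\sqrt N)^{1/2}+1/N\}.$$

*Proof.* The event $\Omega^c$ again contributes $O(1/N)$, so condition on covariates in $\Omega$. Suppress $x$, and let

$$V(u)=\{\hat F(u)-u\}/\sigma=\sum_ib_i\{I(U_i\le u)-u\},\qquad0\le u\le1.$$

Then $V(\alpha)=T_F$, and $V(u)$ has mean zero and variance at most $C$. Chebyshev's inequality at $u=\alpha\pm t$ gives $P(|\hat q_\alpha-\alpha|>t)\le C\sigma^2/t^2$. With $u_1=(1+\alpha)/2$ and $\zeta=\min(\hat q_\alpha,u_1)$, it follows that

$$E|\zeta-\alpha|\le C\sigma,\qquad P(\hat q_\alpha>u_1)\le C\sigma^2.\tag{A.6}$$

The processes $I(U_i\le u)-\int_0^uI(U_i>s)(1-s)^{-1}ds$ are martingales in their joint filtration, and $\zeta$ is a stopping time. Hence $g(V(u))-\int_0^u\Gamma(s)\,ds$ is a martingale on $[0,u_1]$, where, with $V=V(s)$,

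$$\Gamma(s)=\sum_i\frac{I(U_i>s)}{1-s}\{g(V+b_i)-g(V)\}-\frac{g'(V)}\sigma.$$

Since $\sum_ib_iI(U_i>s)=(1-s)/\sigma-V$, the terms of order $1/\sigma$ cancel in a Taylor expansion, leaving

$$|\Gamma(s)|\le\frac{\sup_t|tg'(t)|+\frac12\sup_t|g''(t)|\sum_ib_i^2}{1-u_1}\le C.$$

Optional stopping at $\zeta$ and at $\alpha$, together with (A.6), gives

$$|Eg(V(\zeta))-Eg(T_F)|\le C\sigma.\tag{A.7}$$

On $\{\hat q_\alpha\le u_1\}$ we have $V(\zeta)=R/\sigma-T_q$, where $R=\hat F(\hat q_\alpha)-\alpha$ is nonnegative and at most the jump of $\hat F$ at $\hat q_\alpha$. It remains to bound $R$. Let $\bar\omega=\max_i\omega_i$. By (A.4), $\bar\omega\le C\sigma/\sqrt N$, which is less than $\alpha$ for $N\ge N_0$. Define the stopping time

$$\zeta'=\min\big(u_1,\ \inf\{u:\hat F(u)\ge\alpha-\bar\omega\}\big)\le\zeta.$$

Almost surely every jump of $\hat F$ is at most $\bar\omega$. Thus $\hat F(\zeta)-\hat F(\zeta')\le2\bar\omega$, and $\zeta'<\zeta$ on $\{\hat q_\alpha\le u_1\}$. Optional stopping gives

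$$2\bar\omega\ge E\int_{\zeta'}^\zeta\frac{1-\hat F(s)}{1-s}\,ds\ge(1-\alpha)E(\zeta-\zeta').$$

A further application gives

$$E[R^2;\hat q_\alpha\le u_1]\le E\sum_i\omega_i^2I(\zeta'<U_i\le\zeta)\le\frac{\sum_i\omega_i^2}{1-u_1}E(\zeta-\zeta')\le C\sigma^2\bar\omega.$$

As $g$ is bounded and Lipschitz, $|Eg(V(\zeta))-Eg(-T_q)|\le C(\bar\omega^{1/2}+\sigma^2)$. Combine this with (A.7). □

*Proof of Theorem 3.2.* The upper bound in (i) and sufficiency in (ii) follow from Theorems 2.1 and 3.1.

For the lower bound in (i), let $n\ge N_0$ and $\ell=\min(\lfloor M_2\rfloor,\lfloor n/N_0\rfloor)$. Then $N\ge N_0$ and $1/N\ge c\min(1,M_2/n)$. Lemma A.5 and (A.5) give $\Delta_F\ge c/\sqrt N$ on $\mathcal G$, which settles $\mathcal E_F$.

For $\mathcal E_q$, combine Lemmas A.5 and A.6 with (A.5) and the inequality $(\sigma/\sqrt N)^{1/2}\le\epsilon/\sqrt N+\sigma/\epsilon$. Taking $\epsilon$ small and then $N_0$ large, we obtain

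$$\Delta_q(x)\ge c/\sqrt N-C\sigma.\tag{A.8}$$

Let $T_q^*$ and $\Delta_q^*$ refer to the second response in (5). That response is an increasing function of $U$ with the same $\bar q_\alpha$, $\bar f$ and $\sigma$. Thus $T_q^*=T_q+\sigma T_q^2/4$ when $\sum_iK_i>0$, and both statistics are negative otherwise. Hence $\{T_q\le1\}=\{T_q^*\le1+\sigma/4\}$, so that

$$\Delta_q(x)+\Delta_q^*(x)\ge\Phi(1+\sigma/4)-\Phi(1)\ge c\sigma.$$

Together with (A.8), this gives $\Delta_q+\Delta_q^*\ge c/\sqrt N$ on $\mathcal G$. Integrating over $\mathcal G$ proves (i).

For necessity in (ii), suppose that $\mathcal E\to0$ while $n/M_2$ stays bounded along a subsequence. Work along that subsequence with $\ell=\min(\lfloor M_2\rfloor,n)$, so that $N\ge1$ is bounded. There are points $x_n\in\mathcal G$ at which the statistic for $Y=U$ converges to $N(0,1)$. Since $|T_F|$ and $|T_q|$ are at most $1/\sigma$, we must have $\sigma\to0$. By (A.3), $nm_1\to\infty$, and so $\sum_iK_i/(nm_1)\to1$ in probability. Put

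$$S(u)=(\tau^2nm_2)^{-1/2}\sum_iK_i\{I(U_i\le u)-\alpha\}.$$

For the CDF, $S(\alpha)=T_F\sum_iK_i/(nm_1)$. For the quantile and each fixed $z$, we have $P(T_q\le z)=P\{S(\alpha+z\sigma)\ge0\}+o(1)$, and $S(\alpha+z\sigma)-S(\alpha)$ has mean $z$ and variance at most $|z|\sigma/\tau^2\to0$. In either case $S(\alpha)\to N(0,1)$ in distribution.

Now $S(\alpha)$ is a sum of $n$ i.i.d. centered terms of variance $1/n$. For such sums, convergence to $N(0,1)$ implies the Lindeberg condition (Feller (1971, XV.6)). But the $i$th term is bounded away from zero when $K_i\ge k(1/2)^q$, an event of probability at least $1/\ell\ge1/n$. The Lindeberg condition therefore fails, a contradiction. □

*Proof of Theorem 3.3.* Both $q_\alpha(x)$ and $\bar q_\alpha(x)$ lie in an interval on which the derivative of $H(\cdot|x)$ is at least $\delta$. By the symmetry of $G$, (C4) and (C5),

$$\delta|B_{n,\alpha}(x)|\le|H(q_\alpha(x)|x)-\alpha|\le\frac{Bh_0^2}2+\sum_sA_s\min(h_s,1)+\frac{E[K\sum_sa_sd_s(x,X)]}{m_1(x)}.$$

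On $\{K>0\}$ we have $\sum_sa_sd_s\le\beta\log(1/L_\lambda)$ and $K/L_\lambda\le1$. Apply Jensen's inequality to the probability measure $K(x,x')\mu(dx')/m_1(x)$. It shows that the last term is at most $\beta\log\{1/m_1(x)\}$. A second application of Jensen's inequality, with Lemma A.2, gives $\int\log(1/m_1)\,d\mu\le\log(CM_1)$. □
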